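# Arbitrarily Tight Conic Approximations for Robust CARA Optimization with Universal Worst-Case Marginals

Claude

*Autonomous unpublished manuscript*

Chen and Sim give a conic lower bound on the worst-case CARA certainty equivalent of a minimum of $N$ affine functions of $n$ independent factors in $[-1,1]$ with ambiguous marginals. We show that its worst-case error has order $\sigma\sqrt{\log N}$, where $\sigma$ is the largest Euclidean norm of a vector of factor loadings. We reduce this error to $\epsilon\sigma$, for any $\epsilon>0$, whenever each marginal ambiguity set has one distribution that is worst for all convex losses. Sets defined by mean and mean absolute deviation have this property. The new bound is a single conic program, drawn at random once, and is never below that of Chen and Sim. With probability at least $1-\delta$, it is safe and has the stated accuracy for all decisions and all risk tolerance levels simultaneously. For fixed $\epsilon$ and marginals from a fixed finite list, it adds $n^5N^{3+o(1)}\log(2/\delta)$ constraints. The condition on the marginals cannot be dropped. For every ambiguity set that violates it, used together with uniform $\pm1$ factors, it is NP-hard to improve on the error $\sigma\sqrt{\log N}$ by more than a constant factor.

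*Key words:* robust optimization, constant absolute risk aversion, safe approximation, Gumbel perturbation, hardness of approximation

## 1. Introduction

A decision maker who is averse to both risk and ambiguity may rank decisions by their worst-case expected utility (Gilboa and Schmeidler 1989). Under *constant absolute risk aversion* (CARA) and independent random factors, the certainty equivalent of an affine payoff separates into one-dimensional terms. Payoffs in inventory and project management, however, are piecewise affine, and exact evaluation is #P-hard already for two pieces (Hanasusanto et al. 2016). One therefore looks for a *safe approximation*: a concave lower bound that can be placed inside an optimization model.

Chen and Sim (2025, Theorem 3) provide such a bound for concave piecewise affine payoffs, and their adaptive and multi-period models rest on it. They prove that it is exact at zero risk tolerance and when one piece is always the smallest. The other available approaches have different drawbacks. The bound of Nemirovski and Shapiro (2007) applies to the risk-neutral case with two pieces. Under mean and mean absolute deviation information the worst case is known exactly, but it has $3^n$ scenarios (Ben-Tal and Hochman 1972, Postek et al. 2018). Sample average approximation (SAA) is optimistic, severely so at low risk tolerance, which has motivated bias corrections (Sadana et al. 2024). We know of no earlier formulation of polynomial size that attains a prescribed accuracy over all risk tolerance levels.

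Our construction borrows several ideas. Bounding a partition function by maximizing under blockwise Gumbel noise is due to Hazan and Jaakkola (2012), and the exponential-moment version is due to Balog et al. (2017). Recombining independently sampled blocks is the product-form estimator studied by Kuntz et al. (2022). Nested noise with increasing scales recalls the cascades of Ruelle (1987), and we combine bounds by convolution as in Goh and Sim (2010). What we add is a converse to the exponential-moment bound for maxima of $N$ separable functions, and a recursion that turns the two-sided estimate into a small linear program.

### Summary of contributions

(i) We determine the order of the worst-case error of the Chen–Sim bound. On our examples, SAA with polynomially many samples errs by at least the same order (Proposition 1).

(ii) For marginals with a universal worst case, we give one conic formulation that dominates their bound and, with high probability, is safe with error at most $\epsilon\sigma$. Its additional size is polynomial for each fixed $\epsilon$ (Theorem 1).

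(iii) For every other marginal ambiguity set, in the presence of uniform $\pm1$ factors, the order of their error is optimal unless P = NP (Theorem 2).

These are complexity results. Our constants are large, the size of the formulation is not polynomial in $1/\epsilon$, and we report no numerical study. Proofs are in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Gamma$ for the gamma function. A Rademacher variable is uniform on $\{-1,1\}$. The letter $G$, with or without indices, denotes independent standard Gumbel variables, so that $\mathbb P[G\le t]=\exp(-e^{-t})$. Results of Chen and Sim are numbered as in their manuscript of April 2023.

## 2. Robust CARA optimization with piecewise affine payoffs

**Assumption 1 (Independent factors).** *The distribution of $\tilde z=(\tilde z_1,\dots,\tilde z_n)$ lies in the set $\mathcal F$ of product distributions whose $j$th marginal belongs to a nonempty set $\mathcal F_j$ of distributions on $[-1,1]$.*

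Other bounded supports reduce to this one by a linear change of the payoff coefficients. For a risk tolerance $\kappa\in(0,\infty)$, let
$$\mathbb C^\kappa_{\mathcal F}[\tilde v]=\inf_{\mathbb P\in\mathcal F}-\kappa\log\mathbb E_{\mathbb P}\,e^{-\tilde v/\kappa}.$$
For $N\ge2$ pieces $\ell_i(z)=\alpha_i+\beta_i^\top z$, we study
$$V(\kappa,\alpha,\beta)=\mathbb C^\kappa_{\mathcal F}\Big[\min_{i\in[N]}\ell_i(\tilde z)\Big],\qquad \sigma=\sigma(\beta)=\max_{i\in[N]}\|\beta_i\|.$$
At $\kappa=0$ and $\kappa=\infty$ we take monotone limits, which give the worst-scenario value and the worst-case expectation. The function $V$ is nondecreasing in $\kappa$ and superadditive in $(\kappa,\alpha,\beta)$. This follows from Chen and Sim (2025, Propositions 1 and 2) and superadditivity of the minimum.

### The Chen–Sim bound

Their Theorem 3 states that $V\ge\Phi$, where
$$\Phi(\kappa,\alpha,\beta)=\sup_{\gamma\in\mathbb R^n,\ 0\le\tau\le\kappa}\Big\{\mathbb C_{\mathcal F}^{\kappa-\tau}[\gamma^\top\tilde z]-\tau\log\sum_{i\in[N]}\exp\Big(-\frac{\mathbb C^\tau_{\mathcal F}[\ell_i(\tilde z)-\gamma^\top\tilde z]}{\tau}\Big)\Big\}.\tag{1}$$
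The cases $\tau=0$ and $\kappa=\infty$ are again read as limits. The function $\Phi$ is concave. It is exponential cone representable whenever the one-factor certainty equivalents are.

**Proposition 1.** *Under Assumption 1, the following hold.*

1. *$0\le V-\Phi\le\min\{\kappa\log N,\ \sigma\sqrt{2\log N}\}$.*
2. *Fix $c\ge1$. For even $N\to\infty$, there are instances with $O(\log^2N)$ Rademacher factors on which $V-\Phi=\Omega(\sigma\sqrt{\log N})$. On the same instances, SAA with at most $N^c$ samples overestimates $V$ by $\Omega(\sigma\sqrt{\log N})$ in expectation.*

### Universal worst-case marginals

**Assumption 2 (Universal worst case).** *For each $j$, there is a distribution $\mathbb P_j^*$ on $[-1,1]$ such that $\sup_{\mathbb P\in\mathcal F_j}\mathbb E_{\mathbb P}\,g=\mathbb E_{\mathbb P_j^*}\,g$ for every continuous convex function $g$.*

The function $\exp(-\min_i\ell_i/\kappa)$ is convex in each factor. Replacing one marginal at a time therefore shows that $V$ is the certainty equivalent under $\mathbb P^*=\prod_j\mathbb P_j^*$.

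**Example 1.** Assumption 2 holds in the following cases:

- a known distribution;
- a given mean, with $\mathbb P_j^*$ supported on $\{-1,1\}$;
- a given mean and a bound on the mean absolute deviation, with $\mathbb P_j^*$ supported on $\pm1$ and the mean (Ben-Tal and Hochman 1972);
- symmetric distributions, with $\mathbb P_j^*$ Rademacher;
- symmetric unimodal distributions, with $\mathbb P_j^*$ uniform.

The third is the set used in both numerical studies of Chen and Sim. The assumption fails if the mean is not fixed, as $g(z)=\pm z$ shows. It also fails if two distinct members attain the largest second moment, since distributions comparable in convex order with equal second moments coincide.

## 3. Tight conic approximations

Fix $\epsilon,\delta\in(0,1)$ and define
$$\eta=\frac\epsilon4,\qquad K=\frac{\log(2N)}{\eta},\qquad s_0=K^{1/3}\log K,\qquad \chi=\max_{j\in[n]}\ \sup_{|t|\le K}\frac{\mathbb E_{\mathbb P^*_j}e^{2t\tilde z_j}}{(\mathbb E_{\mathbb P^*_j}e^{t\tilde z_j})^2}.$$
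When $\sigma/\kappa>K$, Proposition 1 shows that $\Phi$ is already accurate. When $\sigma/\kappa\le s_0$, ordinary sampling will suffice. The following construction covers the range between them.

### Gumbel trees

The remaining parameters are
$$D=\lceil\log_2(4K^7)\rceil,\quad L=2^D,\quad u=\frac{s_0}{8DK},\quad \nu=\frac1{6KL},\quad C_0=N\chi e^{2s_0^2},\quad M_0=\Big\lceil\frac{16C_0n^2}{\nu^2}\Big\rceil.$$
Let $M_1$ be the least even integer that is at least $((8/u)^4/\nu)^{2/u}$, and let $\tau_t=(1+2u)^t$.

**Definition 1.** Take a complete binary tree and assign each factor independently to a uniformly random leaf. Let $B_v$ be the set of factors at leaf $v$. Given this assignment, define random functions of $(\kappa,b)\in\mathbb R_+\times\mathbb R^n$ as follows. At a leaf,
$$w_v(\kappa,b)=\min_{m\in[M_0]}\Big\{\sum_{j\in B_v}b_jz^m_j-\kappa G_m\Big\},$$
where the $z^m$ are independent samples from $\mathbb P^*$. At a node of height $t\ge1$ with children $v'$ and $v''$,
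$$w_v(\kappa,b)=\min_{m\in[M_1]}\big\{w^m_{v'}(\kappa,b)+w^m_{v''}(\kappa,b)-\kappa\tau_tG_m\big\},$$
where the $w^m_{v'}$ and $w^m_{v''}$ are independent copies of $w_{v'}$ and $w_{v''}$. The *value of the tree* is
$$W(\kappa,\alpha,\beta)=\min_{i\in[N]}\{\alpha_i+w_{\rm root}(\kappa,\beta_i)\}-w_{\rm root}(\kappa,0).$$

The last term is linear in $\kappa$. Thus $W$ is concave, piecewise linear and positively homogeneous, and the recursion describes its hypograph by linear constraints. Let $W_1$ and $W_2$ be the values of trees of height $0$ and $D$, respectively.

**Proposition 2.** *Under Assumptions 1 and 2, the following hold for $0\le\kappa<\infty$.*

1. *If $\sigma\le s_0\kappa$, then $V\le\mathbb EW_1\le V+\eta\sigma$.*
2. *If $\sigma\le K\kappa$, then $V-\eta s_0\kappa\le\mathbb EW_2\le V+\eta\kappa$.*

**Remark 1.** Each layer replaces the contribution of a block of factors by a nearly Gumbel variable, whose shape does not depend on the loadings. Two such blocks can then be merged and sampled again at a cost that does not grow with the height. Each layer raises the risk tolerance by a factor $1+2u$ and causes an error of order $u\kappa\log N$.

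### The formulation

Let $R$ be the least positive integer with
$$16\big(RN(M_0M_1)^L+1\big)^{N(n+1)+2}\exp\Big(-\frac{R\eta^2}{128n}\Big)\le\delta.\tag{2}$$
For $k=1,2$, let $\bar W_k$ be the average of $R$ independent copies of $W_k$, each with its own assignment of factors. Define
$$\begin{aligned}\Psi(\kappa,\alpha,\beta)=\sup\ \ &\Phi(\kappa_0,\alpha^0,\beta^0)+\big[\bar W_1(\kappa_1,\alpha^1,\beta^1)-2\eta\sigma(\beta^1)\big]\\&\quad+\big[\bar W_2(\kappa_2,\alpha^2,\beta^2)-\eta\sigma(\beta^2)-\eta\kappa_2\big]\\ \text{s.t. }\ &\alpha^0+\alpha^1+\alpha^2=\alpha,\qquad\beta^0+\beta^1+\beta^2=\beta,\\&\kappa_0+\kappa_1+\kappa_2\le\kappa,\qquad\kappa_0,\kappa_1,\kappa_2\in\mathbb R_+,\\&\sigma(\beta^1)\le s_0\kappa_1,\qquad\sigma(\beta^2)\le K\kappa_2.\end{aligned}\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, $\Psi$ is concave and $\Psi\ge\Phi$. With probability at least $1-\delta$,*
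$$V(\kappa,\alpha,\beta)-\epsilon\,\sigma(\beta)\ \le\ \Psi(\kappa,\alpha,\beta)\ \le\ V(\kappa,\alpha,\beta)\tag{4}$$
*simultaneously for all $\kappa\in[0,\infty]$, $\alpha$ and $\beta$. Problem (3) adds to the formulation of $\Phi$ at most*
$$n^5N^3\,\chi\,\exp\big(O(K^{2/3}\log^2K)\big)\log(2/\delta)\tag{5}$$
*variables and linear or second-order conic constraints. The implied constant is absolute.*

**Remark 2.** For fixed $\epsilon$, the exponential factor in (5) is $N^{o(1)}$. We always have $\chi\le e^{2K}=(2N)^{8/\epsilon}$, so (5) is then polynomial for arbitrary $\mathbb P^*$. If every $\mathbb P_j^*$ has mass at least $p$ at both ends of its support, then $\chi\le1/p$. For uniform marginals, $\chi\le1+K$.

For marginals from any fixed finite list, $\log\chi=o(K)$, because $t^{-1}\log\mathbb Ee^{t\tilde z_j}$ converges as $t\to\pm\infty$. For fixed $\epsilon$, the size is then $n^5N^{3+o(1)}\log(2/\delta)$.

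**Remark 3.** The random draw does not depend on the payoff or on $\kappa$. Hence, for each $\mathbb P^*$, $N$ and $\epsilon$, there exists one fixed formulation satisfying (4), although we do not construct it deterministically. Since $\Phi\le\Psi\le V$, it is exact wherever $\Phi$ is exact.

### Static and adaptive optimization

Let $f(x,z)=\min_i\{\alpha_i(x)+\beta_i(x)^\top z\}$ and $C(x)=\mathbb C^\kappa_{\mathcal F}[f(x,\tilde z)]$. Chen and Sim obtain their bound $\Lambda(x)$ by maximizing $\Phi$ over a set of coefficients $\mathcal A(x)$ with convex graph. This set contains $(\alpha(x),\beta(x))$, and its members define payoffs no larger than $f(x,\cdot)$.

Let $\Lambda_\epsilon(x)$ be the supremum of $\Psi$ over the same set. It is concave, and on the event (4),
$$\max\{\Lambda(x),\ C(x)-\epsilon\sigma(\beta(x))\}\le\Lambda_\epsilon(x)\le C(x)\qquad\text{for all }x.$$
A maximizer $\hat x$ of $\Lambda_\epsilon$ over any set $\mathcal X$, possibly with integer restrictions, therefore satisfies $C(\hat x)\ge C(x)-\epsilon\sigma(\beta(x))$ for all $x\in\mathcal X$.

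Their Theorems 7 and 8 use $\Phi$ only as a concave lower bound on $V$, with the risk tolerance as a variable. Because (4) is uniform in $\kappa$, we may substitute $\Psi$ there as well. The resulting two-stage and multi-period bounds are at least as large, and they are safe whenever (4) holds for each copy of $\Psi$ used. We make no claim about the other approximation errors in those models.

If an iterative method is acceptable in place of a single formulation, the dependence on the accuracy becomes polynomial. This is a direct adaptation of the sampler of Karp et al. (1989).

**Proposition 3.** *Let Assumptions 1 and 2 hold and let $0<\kappa<\infty$. Suppose that the moment generating function of each $\mathbb P^*_j$ can be evaluated, and its exponential tilts sampled, at unit cost.*

1. *With probability at least $1-\delta$, $V$ can be estimated within $\epsilon\min\{\kappa,\sigma\}$ in $\mathrm{poly}(n,N,1/\epsilon)\log(2/\delta)$ operations.*
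2. *Let $\mathcal X$ be convex and compact with diameter $d$, and let $f(\cdot,z)$ be concave with computable supergradients of norm at most $H$. Then $T$ projected stochastic supergradient steps maximize $C$ with expected error at most $dH/\sqrt T$. Each step needs at most $N$ samples in expectation, regardless of $\kappa$.*

## 4. Limits of approximation

Assumption 2 identifies exactly the marginal sets for which the order of the Chen–Sim error can be improved, in the following sense.

**Theorem 2.** *Let $\mathcal G$ be any nonempty set of distributions on $[-1,1]$ without a universal worst case. There is $c>0$ such that approximating $V(1,\alpha,\beta)$ within*
$$c\big(\log N+\sigma\sqrt{\log N}\big)$$
*is NP-hard, for rational data and factors that each are Rademacher or have ambiguity set $\mathcal G$.*

**Remark 4.** For such a set, the guarantee in Proposition 1 is optimal up to a constant factor among polynomial-time methods unless P = NP. The same holds for randomized methods unless NP $\subseteq$ BPP. By Example 1, this covers nondegenerate mean–variance and interval-mean sets. The Rademacher factors cannot simply be omitted: if every factor has support information only, $V$ is a classical robust value and is easy to compute.

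## Appendix A: Proofs of results

We repeatedly use Hoeffding's lemma: a variable $Y$ with range of length at most $r$ satisfies $0\le\log\mathbb Ee^Y-\mathbb EY\le r^2/8$. Statements at $\kappa=\infty$ follow by taking limits.

### Proof of Proposition 1

*Part 1.* For $\kappa=0$, taking $\gamma=0$ gives $\Phi\ge\min_i\mathbb C^0_{\mathcal F}[\ell_i]=V$. For $0<\tau\le\kappa$, it gives
$$\Phi\ge\min_i\mathbb C^\tau_{\mathcal F}[\ell_i]-\tau\log N,\qquad\text{whereas}\qquad V\le\min_i\mathbb C^\kappa_{\mathcal F}[\ell_i].$$
The choice $\tau=\kappa$ yields $V-\Phi\le\kappa\log N$.

Hoeffding's lemma, applied to each factor, gives $\mathbb C^\kappa_{\mathcal F}[\ell_i]\le\mathbb C^\tau_{\mathcal F}[\ell_i]+\sigma^2/(2\tau)$. Hence $V-\Phi\le\sigma^2/(2\tau)+\tau\log N$. Take $\tau=\sigma/\sqrt{2\log N}$ if this is at most $\kappa$, passing to the limit if $\sigma=0$. Otherwise the bound $\kappa\log N$ is already smaller than $\sigma\sqrt{2\log N}$.

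*Part 2.* Let $t=(4\sqrt c+2)\sqrt{\log N}$, $\kappa=1/t$ and $m=\lceil t^4\rceil$. Let $X$ and $Y$ be independent sums of $m$ Rademacher factors, each sum divided by $\sqrt m$. Take
$$\ell_i=X\cos(2\pi i/N)+Y\sin(2\pi i/N),$$
so that $\sigma=1$. Since $\log\cosh x\ge x^2/2-x^4/12$,
$$\log\mathbb Ee^{r\ell_i}\ge r^2/2-2\qquad(|r|\le2t).\tag{6}$$

In (1), the first term is nonpositive, and the sum is convex and even in $\gamma$. Therefore
$$-\Phi\ge\inf_{r\ge t}\frac1r\log\sum_i\mathbb Ee^{r\ell_i}.$$
For $r\in[t,2t]$, the expression is at least $r/2+(\log N-2)/r$, which increases in $r$. For $r>2t$, it is at least $t-1/t$, because $r^{-1}\log\mathbb Ee^{r\ell_1}$ is nondecreasing. Thus $-\Phi\ge t/2+(\log N-2)/t$.

Next, $-\min_i\ell_i\le\sqrt{X^2+Y^2}$. This is at most $1/\cos(\pi/J)$ times the largest projection of $(X,Y)$ on $J=\lceil t\rceil$ equally spaced unit vectors. Hence
$$-V\le\frac{\log J}t+\frac t{2\cos^2(\pi/J)}=\frac t2+O\Big(\frac{\log t}t\Big),$$
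and so $V-\Phi\ge(\log N-O(\log t))/t=\Omega(\sqrt{\log N})$.

Finally, the SAA value from $S$ samples is at least the smallest sampled payoff, hence at least $-\sqrt2\max_{s\le S}\max\{|X_s|,|Y_s|\}$. By the sub-Gaussian maximal inequality, its expectation is at least $-2\sqrt{\log(4S)}$. By (6), $V\le-t/2+2/t$. For $S\le N^c$, the difference is at least $(1-o(1))\sqrt{\log N}$. □

### Three lemmas on sampling with Gumbel noise

We use the classical Gumbel identities. For real numbers $y_m$, the maximum of $y_m+G_m$ has the law of $\log\sum_me^{y_m}+G$. It is independent of the maximizing index, which equals $m$ with probability proportional to $e^{y_m}$. Also, $\mathbb Ee^{qG}=\Gamma(1-q)$ for $q<1$.

For a vector $x$, write $\max(x)$ for its largest entry. All random vectors $X\in\mathbb R^N$ below satisfy $\mathbb Ee^{X_i}<\infty$, and $N=1$ is allowed. Given independent copies $X^1,\dots,X^M$, define the *resampled vector* $X^\sharp$ by
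$$X^\sharp_i=\max_{m\in[M]}(X^m_i+G_m)-\log M.$$

Let $\mathcal D(X)$ consist of the functions
$$\rho(x)=\frac{\mathbb Ee^{\max(c+x)}}{\mathbb Ee^{\max(c+X)}},$$
where $c$ is a random vector independent of $X$. Write $\bar\rho=M^{-1}\sum_m\rho(X^m)$, so that $\mathbb E\bar\rho=1$. We call $X$ *$(M,\zeta)$-regular* if $\mathbb E\bar\rho^{-1}\le1+\zeta$ for all $\rho\in\mathcal D(X)$. In that case Jensen's inequality gives $\mathbb E\log\bar\rho\ge-\zeta$. Adding a constant to $X$ preserves regularity.

Let $\mu_q(X)=\sup_{\rho\in\mathcal D(X)}\mathbb E\rho(X)^q$. Every $\rho$ is a mixture of those with deterministic $c$. Thus, for $q\ge1$ or $q<0$, convexity shows that deterministic $c$ suffice in this supremum.

**Lemma 1.** *Let $X_1,\dots,X_J$ be independent and independently resampled with $M$ copies each. For $a\in\mathbb R^N$ and $\theta\in(0,1)$, put*
$$\Delta=\frac1\theta\log\frac{\mathbb Ee^{\theta\max(a+\sum_lX_l^\sharp)}}{\Gamma(1-\theta)^J}-\log\mathbb Ee^{\max(a+\sum_lX_l)}.$$
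*Then $\Delta\le(1/\theta-1)\log N$. If every $X_l$ is $(M,\zeta)$-regular, then also $\Delta\ge-J\zeta$.*

*Proof.* Condition on the copies. For $\mathbf m\in[M]^J$, let
$$y_i(\mathbf m)=a_i+\sum_lX^{m_l}_{li}-J\log M,\qquad y=\max_iy_i,\qquad\hat Z=\sum_{\mathbf m}e^{y(\mathbf m)}.$$
Then $T:=\max(a+\sum_lX^\sharp_l)=\max_{\mathbf m}\{y(\mathbf m)+\sum_lG_{l,m_l}\}$. We claim that
$$\hat Z^\theta\le\frac{\mathbb E_Ge^{\theta T}}{\Gamma(1-\theta)^J}\le N^{1-\theta}\hat Z^\theta.\tag{7}$$

The left inequality is the bound of Balog et al. (2017). To prove it, move the expectation over $(G_{J,m})_m$ inside the maximum over $m_1,\dots,m_{J-1}$, which can only decrease the value. This produces a factor $\Gamma(1-\theta)$ and replaces $y$ by $\log\sum_{m_J}e^{y}$. Repeat for the other blocks.

For the right inequality, partition $[M]^J$ into sets $A_i$ according to the least $i$ attaining $y$. Let $T_i$ and $\mathbf m^i$ be the maximum and the almost surely unique maximizer of $y_i(\mathbf m)+\sum_lG_{l,m_l}$. Let $Z_i=\sum_{\mathbf m}e^{y_i(\mathbf m)}$.

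Since $y_i$ is separable, $T_i-\log Z_i$ is a sum of $J$ independent Gumbel variables and is independent of $\mathbf m^i$. Moreover, $\mathbb P[\mathbf m^i=\mathbf m]=e^{y_i(\mathbf m)}/Z_i$. Hence the probabilities $p_i=\mathbb P[\mathbf m^i\in A_i]$ satisfy $\sum_ip_iZ_i=\hat Z$.

If the maximizer defining $T$ lies in $A_i$, then it equals $\mathbf m^i$ and $T=T_i$. Therefore $e^{\theta T}\le\sum_ie^{\theta T_i}\mathbf 1\{\mathbf m^i\in A_i\}$. By independence and Hölder's inequality,
$$\frac{\mathbb E_Ge^{\theta T}}{\Gamma(1-\theta)^J}\le\sum_i(p_iZ_i)^\theta p_i^{1-\theta}\le\hat Z^\theta N^{1-\theta}.$$
This proves (7).

Let $Z=\mathbb Ee^{\max(a+\sum_lX_l)}=\mathbb E\hat Z$. Since $\mathbb E\hat Z^\theta\le Z^\theta$, the upper bound on $\Delta$ follows.

For the lower bound, define $Z^{(l)}$ like $Z$, but with $X_1,\dots,X_l$ drawn independently from the empirical distributions of their copies. Then $Z^{(0)}=Z$ and $Z^{(J)}=\hat Z$. Given the copies of $X_1,\dots,X_{l-1}$, the ratio $Z^{(l)}/Z^{(l-1)}$ equals $\bar\rho$ for some $\rho\in\mathcal D(X_l)$. Successive conditioning gives $\mathbb E[Z/\hat Z]\le(1+\zeta)^J$. By Jensen's inequality, $\mathbb E\hat Z^\theta\ge Z^\theta e^{-\theta J\zeta}$. Now apply (7). □

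**Lemma 2.**

1. *If $\mu_2(X)\le C$ and $|X_i|\le B$ for all $i$, then $X$ is $(M,\ 2\sqrt{C/M}+e^{2B-M/(8C)})$-regular.*
2. *If $\mu_{1+u}(X)\le C$, $\mu_{-1}(X)\le C$, $0<u\le1$ and $M$ is even, then $X$ is $(M,\ 2C^2M^{-u/2})$-regular.*

*Proof.* Write $\rho$ for $\rho(X)$, and note that $C\ge1$.

For part 1, we have $\mathbb Ee^{-t\rho}\le e^{-t+t^2C/2}$ for $t\ge0$. Taking $t=1/(2C)$ gives $\mathbb P[\bar\rho<1/2]\le e^{-M/(8C)}$. On this event we use $\bar\rho\ge e^{-2B}$. Outside it, $\bar\rho^{-1}\le1+2|\bar\rho-1|$, and $\mathbb E|\bar\rho-1|\le\sqrt{C/M}$.

For part 2, the variable $\min\{\rho,M\}$ has mean in $[1-CM^{-u},1]$ and second moment at most $CM^{1-u}$. Comparing $\bar\rho$ with the average of the truncated variables gives
$$\|(1-\bar\rho)^+\|_{L^2}\le CM^{-u}+\sqrt{CM^{-u}}\le2CM^{-u/2}.$$
Let $A$ and $A'$ be the averages over the two halves of the sample. Since $\bar\rho\ge\sqrt{AA'}$, we have $\mathbb E\bar\rho^{-2}\le(\mathbb EA^{-1})^2\le C^2$. Apply the Cauchy–Schwarz inequality to $\bar\rho^{-1}-1\le(1-\bar\rho)^+\bar\rho^{-1}$. □

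From now on the parameters are those of Section 3, and $\theta=1/(1+2u)$. They satisfy
$$K>5,\quad1\le s_0\le K,\quad 1/K\le\eta,\quad\log N\le\eta K,\quad u\le1/8,\quad\nu\le\eta^2.$$

**Lemma 3.** *Let $X$ and $Y$ be $(M,1)$-regular and independently resampled with $M$ copies each. Then $\theta X^\sharp+\theta Y^\sharp$ is $(M_1,\nu)$-regular.*

*Proof.* For deterministic $c$, the Gumbel identities show that $e^{\max(c+\theta X^\sharp)}$ is distributed as a constant multiple of $g=\bar\rho^{\,\theta}e^{\theta G}$. Here $\rho\in\mathcal D(X)$ corresponds to $c/\theta$, and $G$ is independent of $\bar\rho$.

We have $\mathbb E\bar\rho=1$ and $\mathbb E\bar\rho^{-1}\le2$. Also, $1\le\Gamma(x)\le1/x$ on $(0,1]$. Jensen's inequality therefore gives
$$\tfrac12\le\mathbb Eg\le\Gamma(2u\theta)\le\frac1u,\qquad\mathbb Eg^{1+u}\le\Gamma(u\theta)\le\frac2u,\qquad\mathbb Eg^{-1}\le2\Gamma(1+\theta)\le2.$$
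Thus $\mu_q(\theta X^\sharp)\le6/u$ for $q\in\{1+u,-1\}$, and likewise for $Y$.

For independent $A$ and $A'$, we have $\mu_q(A+A')\le\mu_q(A)\mu_q(A')$. Indeed, for $h(x,x')=e^{\max(c+x+x')}$,
$$\frac{h(x,x')}{\mathbb Eh(A,A')}=\frac{h(x,x')}{\mathbb Eh(x,A')}\cdot\frac{\mathbb Eh(x,A')}{\mathbb Eh(A,A')}.$$
The first factor lies in $\mathcal D(A')$ for each $x$, and the second lies in $\mathcal D(A)$.

Part 2 of Lemma 2 now applies with $C=36/u^2$, and $2C^2M_1^{-u/2}\le\nu$ by the choice of $M_1$. □

### Proof of Proposition 2

*Step 1: Reductions.* Expand the recursion in Definition 1 by choosing one index at the root, and then recursively one index in each of the two chosen copies. This writes either tree as
$$W=\min_{i\in[N],\ \pi\in\Pi}\{\alpha_i+\beta_i^\top z^\pi+\kappa\xi^\pi\},\tag{8}$$
where $|\Pi|\le(M_0M_1)^L$, $z^\pi\in[-1,1]^n$ and $\min_\pi\xi^\pi=0$.

If $\kappa=0$, the hypotheses force $\beta=0$, and $W=V$. By homogeneity we may otherwise take $\kappa=1$. Put
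$$a=-\alpha,\qquad b=-\beta,\qquad F(z)=\max_i(a_i+b_i^\top z),\qquad Z=\mathbb E_{\mathbb P^*}e^F,$$
so that $V=-\log Z$.

Let $h$ denote the assignment of factors to leaves. The index $\pi$ with $\xi^\pi=0$ depends only on the Gumbel variables, so its scenario has law $\mathbb P^*$ given $h$. Hence $\mathbb E[-W\mid h]\ge\mathbb EF$. Apply Hoeffding's lemma either to $F$, or to each factor after using $e^F\le\sum_ie^{a_i+b_i^\top z}$. This gives
$$\mathbb E[-W\mid h]\ge\log Z-\min\{n\sigma^2/2,\ \log N+\sigma^2/2\}.\tag{9}$$

*Step 2: Leaves.* For a leaf $v$, let $X_{vi}=\sum_{j\in B_v}b_{ij}\tilde z_j$, so that $|X_{vi}|\le\sqrt nK$. Bounding the maximum by a sum in the numerator and by each term in the denominator gives
$$\mu_2(X_v)\le N\max_i\prod_{j\in B_v}\frac{\mathbb Ee^{2b_{ij}\tilde z_j}}{(\mathbb Ee^{b_{ij}\tilde z_j})^2}\le N\max_i\prod_{j\in B_v}\min\{\chi,e^{2b_{ij}^2}\}.\tag{10}$$
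If this is at most $C_0$, then $X_v$ is $(M_0,\nu/n)$-regular by part 1 of Lemma 2. Indeed, $2\sqrt{C_0/M_0}\le\nu/(2n)$, and
$$e^{2\sqrt nK-M_0/(8C_0)}\le e^{-n^2/\nu^2}\le\nu/(2n).$$

For the tree of height $0$ with $\sigma\le s_0$, the bound (10) is at most $C_0$. The Gumbel identities give $\mathbb E[-W_1]=\log Z+\mathbb E\log\bar\rho$, where $\rho$ corresponds to $c=a$. Together with (9),
$$0\le\log Z-\mathbb E[-W_1]\le\min\{\nu/n,\ n\sigma^2/2\}\le\sigma\sqrt{\nu/2}\le\eta\sigma.$$
This proves part 1.

*Step 3: The recursion.* Consider the tree of height $D$ and condition on $h$. For an internal node define
$$X_v=\theta X^\sharp_{v'}+\theta X^\sharp_{v''}-2\log\Gamma(1-\theta),$$
where resampling uses $M_0$ copies at leaves and $M_1$ copies elsewhere. By induction, at height $t$ we have $-w_v(1,\beta_i)=\tau_tX^\sharp_{vi}+c_t$, with a deterministic constant $c_t$ that does not depend on $i$ or $\beta$. Consequently,
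$$-W_2=U(a,b)-U(0,0),\qquad U(a,b)=\max\big(a+\tau_DX^\sharp_{\rm root}\big)-\tau_D\mathbb EG.$$

Define
$$Q_t=\tau_t\log\mathbb E\exp\max\Big(a/\tau_t+\sum_{v\text{ of height }t}X_v\Big).$$
Then $Q_0=\log Z$. Also $Q_{t+1}-Q_t=\tau_t\Delta_t$, where $\Delta_t$ is the quantity in Lemma 1 for $a/\tau_t$ and the $2^{D-t}$ vectors of height $t$. At the root, $\mathbb E[U\mid h]=Q_D+\tau_D\mathbb E\log\bar\rho$ for some $\rho\in\mathcal D(X_{\rm root})$.

Since $2uD\le1/4$, we have $\tau_D\le3/2$ and $\tau_D-1\le4uD=s_0/(2K)$. The upper bound in Lemma 1 requires no regularity, so for every $h$,
$$\mathbb E[U\mid h]-\log Z\le\sum_{t<D}2u\tau_t\log N=(\tau_D-1)\log N\le\eta s_0/2.\tag{11}$$
If all leaves are $(M_0,\nu)$-regular, Lemma 3 shows inductively that all internal nodes are $(M_1,\nu)$-regular. The tree has fewer than $2L$ nodes, so in that case
$$\mathbb E[U\mid h]-\log Z\ge-2L\tau_D\nu\ge-\frac1{2K}.\tag{12}$$

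Applying (11) and (12) to the single piece $0$ gives $-1/(2K)\le\mathbb E[U(0,0)\mid h]\le0$. Therefore
$$\mathbb E[-W_2]\le\log Z+\frac{\eta s_0}2+\frac1{2K}\le\log Z+\eta s_0.$$

*Step 4: The random assignment.* Call piece $i$ *good* if
$$\sum_{j\ne j'}b_{ij}^2b_{ij'}^2\,\mathbf 1\{h(j)=h(j')\}\le1.$$
By Markov's inequality, each piece fails to be good with probability at most $K^4/L$.

For a good piece and a nonempty leaf $v$, put $S=\sum_{j\in B_v}b_{ij}^2$ and $s=\max_{j\in B_v}b_{ij}^2$. Then
$$(S-s)^2\le\sum_{j\in B_v}b_{ij}^2(S-b_{ij}^2)\le1.$$
The product in (10) is thus at most $\chi e^2$. Hence all leaves of the instance restricted to its good pieces are $(M_0,\nu)$-regular.

Let $q_i$ be the probability that $i$ is the least index attaining $F$, under the distribution with density $e^F/Z$ with respect to $\mathbb P^*$. These numbers do not depend on $h$. Let $q(h)$ be their sum over the pieces that are not good, so that $\mathbb Eq(h)\le K^4/L$.

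Deleting those pieces can only decrease $U$, and it leaves an exponential moment of at least $(1-q(h))Z$. If $q(h)\le1/2$, we apply (12) to the remaining pieces and use $\log(1-q)\ge-2q$. If $q(h)>1/2$, we apply (9), whose loss is at most $K^2$. In both cases,
$$\mathbb E[-W_2\mid h]\ge\log Z-\frac1{2K}-2K^2q(h).$$
Since $L\ge4K^7$, averaging over $h$ gives $\mathbb E[-W_2]\ge\log Z-1/K\ge\log Z-\eta$. □

### Proof of Theorem 1

Problem (3) maximizes a concave function under jointly convex constraints, so $\Psi$ is concave. Each of its three terms vanishes at the origin. Assigning all of $(\kappa,\alpha,\beta)$ to the first term gives $\Psi\ge\Phi$.

*Uniform convergence.* We use the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5). If a class of events cuts out at most $S$ subsets of any $R$ points, then all empirical frequencies from $R$ samples are within $r$ of their probabilities, except with probability at most $8Se^{-Rr^2/32}$.

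Apply this to the events $\{W_k(\kappa,\alpha,\beta)<t\}$. By continuity it suffices to take rational parameters. By (8), membership of $R$ given trees is determined by the signs of $RN|\Pi|$ linear forms in the $d=N(n+1)+2$ variables $(\kappa,\alpha,\beta,t)$. Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so Sauer's lemma gives $S\le(RN|\Pi|+1)^d$.

Take $r=\eta/(2\sqrt n)$. By (8), $W_k$ always lies within $\sqrt n\sigma$ of $\min_i\alpha_i$. Integrating over $t$ in this interval and using (2), we obtain, with probability at least $1-\delta$,
$$|\bar W_k-\mathbb EW_k|\le\eta\sigma(\beta)\qquad\text{for }k=1,2\text{ and all }(\kappa,\alpha,\beta).\tag{13}$$
Assume from now on that (13) holds.

*Safety.* By Proposition 2, (13) and $\Phi\le V$, the term with index $k$ in (3) is at most $V(\kappa_k,\alpha^k,\beta^k)$ at every feasible point. Superadditivity and monotonicity of $V$ give $\Psi\le V$.

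*Accuracy.* Assign all of $(\kappa,\alpha,\beta)$ to one term, chosen as follows.

- If $\sigma\le s_0\kappa$, the term with $\bar W_1$ is at least $V-3\eta\sigma$.
- If $s_0\kappa<\sigma\le K\kappa$, the term with $\bar W_2$ is at least $V-\eta s_0\kappa-2\eta\sigma-\eta\kappa\ge V-4\eta\sigma$.
- If $\sigma>K\kappa$, Proposition 1 gives $\Phi\ge V-\kappa\log N\ge V-\eta\sigma$.

Since $4\eta=\epsilon$, this proves (4).

*Size.* The recursion describes the hypograph of $w_{\rm root}$ with at most $(3M_1)^DM_0$ auxiliary variables and linear inequalities. Thus (3) adds $O(RN(3M_1)^DM_0)$ variables and constraints.

We have $D=O(\log K)$ and $1/u=O(K^{2/3})$, so $D\log(3M_1)=O(K^{2/3}\log^2K)$. Also,
$$M_0\le n^2N\chi K^{O(1)}\exp(2K^{2/3}\log^2K).$$
Because $\log N$, $\log\chi$ and $1/\eta$ are all $O(K)$, we have $L\log(M_0M_1)\le K^{O(1)}\log(2n)$. Condition (2) then gives $R\le n^3NK^{O(1)}\log(2/\delta)$. Multiplying these estimates yields (5). □

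### Proof of Proposition 3

Let $f=\min_i\ell_i$, and let $Z_i=\mathbb Ee^{-\ell_i/\kappa}$ and $Z=\mathbb Ee^{-f/\kappa}$ under $\mathbb P^*$. A trial draws $i$ with probability proportional to $Z_i$, and then draws $z$ from the product distribution with density $e^{-\ell_i/\kappa}/Z_i$. It accepts if $i$ is the least index attaining $f(z)$. The acceptance probability is $Z/\sum_iZ_i\ge1/N$, and an accepted sample has the law $\mathbb Q$ with density $e^{-f/\kappa}/Z$.

*Part 1.* Suppose first that $\kappa\le n\sigma/\epsilon$. By Chernoff's bound, $O(Nn^2\epsilon^{-4}\log(2/\delta))$ trials estimate $\log Z$ within $\epsilon^2/n$. The error in $V$ is at most $\kappa\epsilon^2/n\le\epsilon\min\{\kappa,\sigma\}$.

Otherwise $\sigma\le\kappa$, and Hoeffding's lemma gives $|V-\mathbb Ef|\le n\sigma^2/(2\kappa)\le\epsilon\sigma/2$. An average of $O(n\epsilon^{-2}\log(2/\delta))$ ordinary samples estimates $\mathbb Ef$ within $\epsilon\sigma/2$.

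*Part 2.* Let $\mathbb Q$ correspond to $f(x,\cdot)$, and let $g(z)$ be a supergradient of $f(\cdot,z)$ at $x$. By Jensen's inequality,
$$C(y)-C(x)=-\kappa\log\mathbb E_{\mathbb Q}e^{-(f(y,\tilde z)-f(x,\tilde z))/\kappa}\le\mathbb E_{\mathbb Q}[g(\tilde z)]^\top(y-x).$$
An accepted sample therefore gives an unbiased supergradient of $C$ with norm at most $H$. With such an oracle, averaged projected steps with step size $d/(H\sqrt T)$ have expected error at most $dH/\sqrt T$ (Nemirovski et al. 2009, Section 2.2). □

### Proof of Theorem 2

*Step 1: Two incompatible losses.* Let $S(g)=\sup_{\mathbb P\in\mathcal G}\mathbb E_{\mathbb P}g$. The convex piecewise affine functions with rational coefficients form a countable class. It is closed under addition and uniformly dense in the continuous convex functions on $[-1,1]$.

Suppose that $S$ were additive on this class, and enumerate the class. A distribution that comes within $1/k$ of maximizing the sum of the first $k$ functions would come within $1/k$ of maximizing each of them. A weak limit point as $k\to\infty$ would be a universal worst case, a contradiction. Hence the class contains $g_0$ and $g_1$ with $S(g_0+g_1)<S(g_0)+S(g_1)$.

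For $b\in\{0,1\}$, put $\psi_b(\mathbb P)=\log\mathbb E_{\mathbb P}e^{tg_b}$ and $\psi_b^*=\sup_{\mathcal G}\psi_b$. Uniformly in $\mathbb P$, we have $\psi_b=t\,\mathbb E_{\mathbb P}g_b+O(t^2)$. For a small rational $t>0$, therefore,
$$\Delta=\psi_0^*+\psi_1^*-\sup_{\mathcal G}(\psi_0+\psi_1)>0.$$

Choose an integer $r$ with $e^{-r\Delta}\le10^{-6}$, and rationals $c_b\in[r\psi^*_b,\ r\psi^*_b+10^{-4}]$. A *gadget* consists of $r$ factors with ambiguity set $\mathcal G$ and the two losses $H_b=t\sum_{j\le r}g_b(z_j)-c_b$. For every choice of marginals, the numbers $p_b=\mathbb Ee^{H_b}$ satisfy
$$p_0,p_1\le1,\qquad\min\{p_0,p_1\}\le0.001.\tag{14}$$
For each $b$, some choice of marginals gives $p_b\ge0.999$. All these data depend only on $\mathcal G$.

*Step 2: The instance.* Consider a formula with $m\ge2$ clauses, each on three distinct variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $0.9m$ clauses (Håstad 2001).

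We amplify this gap with expander walks, as in Alon et al. (1995). A fixed power of the Margulis graph (Hoory et al. 2006, Section 8) is an explicit $d$-regular graph on $m^2$ vertices, with $d$ constant. Its transition matrix $A$ is within $0.01$ in operator norm of the projection onto constant vectors. Label its vertices by clauses, using each clause $m$ times.

Let $k=\lceil\log m\rceil$. For each $l\in[k]$ and each Boolean variable, create a separate gadget. A *term* $T$ consists of a walk $(v_1,\dots,v_k)$ and, for each $l$, one of the seven satisfying assignments of the clause at $v_l$. Let $H_T$ be the sum of the corresponding $3k$ gadget losses, using the gadgets with index $l$ at step $l$. There are $\omega=m^2d^{k-1}$ walks and $7^k\omega$ terms.

Let $q=\lceil\log_2(7^k\omega)\rceil=O(k)$, and give the terms distinct labels $y_T\in\{-1,1\}^q$. Add a vector $\tilde y$ of $q$ Rademacher factors. Fix an integer constant $\lambda$ with $(1+e^{-2\lambda})^q\le1.01^k$. The payoff is $-F$, where
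$$F=\max_T\{H_T+\lambda(y_T^\top\tilde y-q)\}.$$
Expanding the gadgets writes $F$ as a maximum of $N=e^{O(k)}=m^{O(1)}$ rational affine functions. Each has $O(k)$ nonzero bounded loadings, so $\sigma=O(\sqrt k)$. The instance can be built in polynomial time.

Restricting to the disjoint events $\tilde y=y_T$ gives the left inequality below, and replacing the maximum by a sum gives the right one:
$$2^{-q}\sum_T\mathbb Ee^{H_T}\le\mathbb Ee^F\le2^{-q}\,1.01^k\sum_T\mathbb Ee^{H_T}.\tag{15}$$

Let $\varphi_l(v)$ be the sum, over the seven satisfying assignments at $v$, of the product of the three corresponding numbers $p_b$ with index $l$. By independence, $\sum_T\mathbb Ee^{H_T}$ equals $\omega$ times the average of $\prod_l\varphi_l(v_l)$ over all walks.

*Step 3: The gap.* If the formula is satisfiable, choose the marginals according to a satisfying assignment. Then $\varphi_l\ge0.999^3>0.99$ everywhere, so
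$$\sup_{\mathcal F}\mathbb Ee^F\ge2^{-q}\omega\,0.99^k.$$

In the other case, fix any marginals. For each $l$, (14) assigns to each variable a value $b$ with $p_{1-b}\le0.001$. Then $\varphi_l\le1.007$ everywhere, and $\varphi_l\le0.007$ on violated clauses. Its mean is thus at most $0.907$.

Let $E_l=\operatorname{diag}(\sqrt{\varphi_l})$. Splitting $A$ into the projection and the remainder gives
$$\|E_lAE_{l+1}\|\le0.907+0.01\cdot1.007\le0.92.$$
The average over walks equals
$$m^{-2}(E_1\mathbf 1)^\top\Big(\prod_{l<k}E_lAE_{l+1}\Big)E_k\mathbf 1,$$
which is at most $0.92^k$. By (15),
$$\sup_{\mathcal F}\mathbb Ee^F\le2^{-q}\omega\,0.93^k.$$

The values of $V=-\log\sup_{\mathcal F}\mathbb Ee^F$ in the two cases are therefore separated by a known interval of length greater than $0.06k$. Since $\log N+\sigma\sqrt{\log N}=O(k)$, an approximation with a sufficiently small constant $c$ distinguishes them. □
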